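# Moving features can beat lazy training on smooth isotropic targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning features is known to help when the target depends on a few directions of input space. For smooth isotropic targets it is thought to be useless or harmful. For Gaussian random functions on the sphere of $\mathbb R^d$, Petrini, Cagnetta, Vanden-Eijnden and Wyart predicted a test error $n^{-2d/(d-1)}$ for lazy training on $n$ points, and only $n^{-(d+2)/(d-1)}$ for the sparse solutions of strong feature learning. We prove that an intermediate regime improves on both rates. For $d\ge5$ and sufficiently smooth Gaussian targets, gradient flow on a one-hidden-layer ReLU network of polynomial width, with a large but fixed initialization scale, reaches test error $n^{-(2d+1)/(d-1)+\kappa}$, with $\kappa>0$ arbitrarily small. Lazy training cannot go below order $n^{-2d/(d-1)}$ at any stopping time. Neither can regression with the kernel learned from infinite data. The gain comes from the motion of the neurons, which averages out the singular force exerted by each training point.

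## 1 Introduction

A wide neural network can be trained in different regimes, selected by the scale $\alpha$ of its initialization. As $\alpha\to\infty$ the neurons barely move, and training reduces to regression with the Neural Tangent Kernel (NTK) [2, 3]. At fixed $\alpha$ they move by an amount that survives the limit of infinite width [4, 5, 6]. This is the mean-field, or feature learning, regime. The two can be compared through the exponent $\beta$ of the learning curve $\epsilon(n)\sim n^{-\beta}$.

Petrini et al. [1] made this comparison for Gaussian random targets on the sphere. They represented feature learning by the interpolant of minimal weight norm, which has $O(n)$ neurons, and observed the same learning curves for gradient descent with $\alpha\to0$. For smooth targets, their asymptotic arguments and experiments give
$$\beta^{\rm SPARSE}=\frac{d+2}{d-1}\;<\;\beta^{\rm NTK}=\frac{2d}{d-1}.$$

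This leaves open whether the damage is done by feature learning or only by sparsity. An isotropic target offers no direction to discover, so one might expect the performance at fixed $\alpha$ to lie between the two extremes. We show that it does not.

### 1.1 Our contribution

We study unregularized gradient flow on both layers, with $\alpha$ large but independent of $n$.

- For almost every sufficiently smooth Gaussian target, the network attains the exponent $(2d+1)/(d-1)$, up to an arbitrarily small loss. Lazy training has exponent at most $2d/(d-1)$, whatever the stopping time or ridge. Thus feature learning improves the learning curve by a power of $n$ on the task of [1].
- The bound $2d/(d-1)$ also applies to the tangent kernels that the network learns from infinite data. The improvement is therefore lost if the learned features are frozen and reused.
- For every sufficiently smooth representable target, including the constant function, the network attains the exponent $(2d+1)/d$, again up to a small loss. This exceeds $\beta^{\rm SPARSE}$.

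### 1.2 Related work

Known separations between networks and kernels exploit structure in the target, most often dependence on a low-dimensional subspace [7, 8, 9]; see [10] for a recent distribution-free separation. The solvable model of [11] predicts that feature learning leaves scaling exponents unchanged for targets in the reproducing kernel Hilbert space of the NTK. Our targets lie in that space. To our knowledge, no improvement of the exponent in $n$ has been proved for smooth isotropic targets.

Chizat, Colombo, Colombo and Fernández-Real [12] proved local polynomial convergence in time for the population dynamics of ReLU networks with nonnegative output weights. Appendix B adapts their scheme, interpolation combined with a high-order energy estimate, to both signs. Glasgow and Bruna [13] use the decay of the population loss to control finite-width and finite-sample fluctuations uniformly in time. We compare with the population dynamics only during a short initial phase. That comparison has accuracy about $n^{-1/2}$, whereas we need a root-mean-square error below $1/n$.

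Our lower bound is a saturation theorem of a kind known in kernel interpolation; see [15] and its references. We give a short proof, valid for all point sets and stopping times, based on Schaback's duality argument [14]. The mechanism of our upper bound is analogous to velocity averaging in kinetic theory [16]. Our control of the flow at small scales follows an idea of Crippa and De Lellis [17], who integrate maximal functions along trajectories.

## 2 Problem and notation

**Task.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $m=d-1$, and let $\tau$ be the uniform probability measure. The training points $x_1,\dots,x_n$ are independent with law $\tau$, and $P_n$ is their empirical measure. The labels are $f^*(x_i)$. We write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(\tau)$ and $L^2(P_n)$, and set $\|f\|_{H^s}=\|(2-\Delta)^{s/2}f\|$.

For $\sigma(u)=\max(u,0)$ define
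$$S\mu(x)=\int\sigma(\theta\cdot x)\,d\mu(\theta),$$
identifying a function with the measure having that density. On spherical harmonics $Y_{k,\ell}$ of degree $k$, the eigenvalue $\varphi_k$ of $S$ vanishes for odd $k\ge3$. Otherwise $|\varphi_k|\asymp(1+k)^{-d/2-1}$ [7, App. D]. Let $\mathcal E$ be the closed span of the harmonics with $\varphi_k\neq0$.

As in [1], a *Gaussian target of smoothness $\nu$* is a random element of $\mathcal E$ whose coefficients $f^*_{k,\ell}$ are independent centered Gaussians of variance $c_k\asymp(1+k)^{-2\nu-m}$. It lies almost surely in $H^N$ for $N<\nu$.

**Neural network representation in the feature regime.** The predictor is
$$f_t(x)=\frac{\alpha}{H}\sum_{j=1}^H a_j\,\sigma(w_j\cdot x),$$
with $H$ even, $a_j(0)=(-1)^j$, and the $w_j(0)$ independent with law $\tau$. Put $y=f^*/\alpha$ and $e_t=(f_t-f^*)/\alpha$. Gradient flow on the loss $\frac H2\|e\|_n^2$ reads
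$$\dot a_j=-\frac1n\sum_i e(x_i)\sigma(w_j\cdot x_i),\qquad \dot w_j=-\frac{a_j}n\sum_i e(x_i)s_{ji}x_i. \tag{2.1}$$
Here $s_{ji}(t)=\sigma'(w_j\cdot x_i)$, and any value in $[0,1]$ is allowed at the kink. This differential inclusion has global absolutely continuous solutions, and our results hold for all of them. The test error is $\epsilon(n,t)=\|f_t-f^*\|^2$.

We label neurons by $z=(\varsigma,\iota)\in Z=\{\pm1\}\times\mathbb S$, with uniform probability measure $dz$. Suppose $H\ge n^d$. With high probability, $Z$ splits into $H$ sets of equal measure, one per neuron, such that $a_0(z)=\varsigma$ and $|w_0(z)-\iota|\le1/n$ (Appendix A).

The flow conserves $a^2-|w|^2$, so $a=\varsigma|w|$. With $\theta=w/|w|$ and $V=S(eP_n)$, equation (2.1) becomes
$$\dot w=-\varsigma|w|\,W,\qquad W(z)=\frac1n\sum_ie(x_i)s_i(z)x_i=\nabla V(\theta)+V(\theta)\theta. \tag{2.2}$$
The gradient is tangential, and at a kink it is evaluated with the $s_i(z)$.

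Let $\rho^\pm$ be the image under $\theta$ of $|w|^2dz$ restricted to $\varsigma=\pm1$. Set $\rho=\rho^++\rho^-$ and $\gamma=\rho^+-\rho^-$, so that $e=S\gamma-y$. Define
$$[\phi,\psi]=\nabla\phi\cdot\nabla\psi+2\phi\psi,\qquad \langle\phi,A_\rho\psi\rangle=\int[\phi,\psi]\,d\rho.$$
For smooth $\phi$ and almost every $t$,
$$\frac{d}{dt}\int\phi\,d\gamma=-\int|w|^2[\phi,V]\,dz,\qquad \frac12\frac d{dt}\|e\|_n^2=-\int|w|^2[V,V]\,dz. \tag{2.3}$$
The second identity holds despite the kinks, because $\dot w\cdot x_i=0$ at almost every time when $w\cdot x_i=0$.

The *population flow* is (2.2) with $\tau$ in place of $P_n$, started from $\bar w_0=\iota$. Its quantities carry a bar. It depends on neither $n$ nor $H$.

**Neural network representation in the lazy regime.** The tangent kernel of a network with density $\rho$ is $\mathcal K_\rho=SA_\rho S$. The NTK is $\mathcal K_1$. By a *kernel predictor* for $\mathcal K_\rho$ we mean either kernel ridge regression with any ridge, or the solution at any time $t\in[0,\infty]$ of
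$$\partial_tf=-\frac1n\sum_i\big(f(x_i)-f^*(x_i)\big)\mathcal K_\rho(x_i,\cdot),\qquad f_0=0.$$
For $\rho=1$, this is the limit of (2.1) as $H\to\infty$ and then $\alpha\to\infty$.

## 3 Asymptotic analysis of generalization

**Main result.** Below, "with high probability" means with probability tending to one as $n\to\infty$, over the training points and the initialization.

**Theorem 1 (feature regime).** *Let $d\ge5$ and $\kappa\in(0,1)$. For every sufficiently large integer $N$ there is $\eta>0$ with the following property. Fix $\alpha>0$, let $H\ge n^d$, and consider targets $f^*\in\mathcal E$ such that*
$$\|f^*\|_{H^N}\le\eta\alpha. \tag{3.1}$$
*In each of the cases below there are deterministic times $T_n\le n^{d/(d-1)}$ such that, with high probability,*
$$\epsilon(n,T_n)\le n^{-\beta+\kappa}.$$

*(a) $\beta=\dfrac{2d+1}{d-1}$, for almost every Gaussian target of smoothness $\nu\in(N,N+1]$ satisfying (3.1).*

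*(b) $\beta=\dfrac{2d+1}{d}$, for every target satisfying (3.1).*

For Gaussian targets, the probability of (3.1) is as close to one as desired if the constant $\alpha$ is large enough.

**Theorem 2 (frozen features).** *Let $f^*\in\mathcal E\cap H^d$ not be a linear function. There is $c>0$, depending only on $d$ and $f^*$, such that the following holds. For every $\rho$ with $\|\rho-1\|_{C^d}\le c$, every set of $n$ training points, and every kernel predictor $f$ for $\mathcal K_\rho$,*
$$\|f-f^*\|^2\ge c\,n^{-2d/(d-1)}.$$

Theorem 2 covers lazy training. By Lemma B.1, for large $\alpha$ it also covers all the learned kernels $\mathcal K_{\bar\rho_t}$. The exponents for smooth Gaussian targets compare as follows.

| Regime | Exponent | $d=5$ | Source |
|---|---|---|---|
| sparse, $\alpha\to0$ | $(d+2)/(d-1)$ | $1.75$ | predicted in [1] |
| fixed large $\alpha$ | at least $(2d+1)/(d-1)-\kappa$ | $2.75-\kappa$ | Theorem 1 |
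| lazy, $\alpha\to\infty$ | at most $2d/(d-1)$ | $2.5$ | Theorem 2 |

The comparison is with the lazy limit of the same network and algorithm. Smoother kernels, such as the one obtained by training only the output layer, are not covered by Theorem 2.

**Strategy.** The force that $x_i$ exerts on a neuron jumps across the equator $\{\theta\cdot x_i=0\}$. The roughness this creates depends on how long neurons stay near that equator. The population residual decays at least like $\omega_t=(1+t)^{1-N/d}$ (Lemma B.1), so we define the weighted occupation time moment
$$\Gamma(h)=\int_Z\int_{\mathbb S}\left(\int_0^\infty\omega_t\,\mathbf 1\{|\bar\theta_t(z)\cdot x|\le h\}\,dt\right)^2d\tau(x)\,dz.$$
Cauchy–Schwarz gives $\Gamma(h)\le Ch$, which is the true order if the neurons are at rest. Motion nearly doubles the exponent.

In the next two statements $d\ge5$, $0<\delta<1/20$, $N\ge N_0(d,\delta)$, and $\eta$ is small enough.

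**Proposition 1.** *For almost every Gaussian target of smoothness $\nu\in(N,N+1]$ satisfying (3.1), $\Gamma(h)=O(h^{2-\delta})$ as $h\to0$.*

**Proposition 2.** *Let $f^*\in\mathcal E$ satisfy (3.1), and let $H\ge n^d$. Let $K=K_n\ge n^{1/(2d)}$ be powers of two such that*
$$K^m\big(1+K^2\Gamma(2/K)\big)\le n^{1-6\delta}. \tag{3.2}$$
*Put $T_0=n^\delta$ and $T_1=K^dn^{-\delta}$. With high probability, $\epsilon(n,T_0+T_1)\le\alpha^2K^{-(2d+1)}$.*

Proposition 1 is proved in Appendix C, Proposition 2 in Appendices D–F, and Theorem 2 in Appendix G.

*Proof of Theorem 1.* Take $\delta=\kappa/21$. In case (a), let $K$ be the largest power of two with $K^m\le n^{1-7\delta}$. Proposition 1 gives (3.2) for large $n$. In case (b), let $K$ be the largest power of two with $K^d\le n^{1-7\delta}$, and use $\Gamma(h)\le Ch$. In both cases Proposition 2 bounds the error by $C\alpha^2n^{-(1-7\delta)\beta}$, and $7\delta\beta<\kappa$. ∎

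**Interpretation in terms of spectral bias.** The following heuristic is not used in the proofs. Training corrects the modes of the predictor up to degree $K\approx n^{1/m}$. The squared error that remains is about $\varphi_K^2\approx K^{-d-2}$ times the squared fluctuation of the neuron density at scale $1/K$.

- For $O(n)$ atoms, that squared fluctuation is of order $1$.
- For neurons at rest, each training point leaves a sheet of mass about $1/n$ on its equator. The squared fluctuation is $K/n$.
- For moving neurons, each sheet is smeared over a band of fixed width. The squared fluctuation is $1/n$.

These three cases give the exponents $(d+2)/m$, $2d/m$ and $(2d+1)/m$.

## 4 Conclusion

On smooth isotropic targets, a fixed amount of feature learning gives a better learning curve exponent than none. The drawback identified in [1] is therefore not shared by all feature learning. The lazy limit also fails to predict the large-$n$ behavior at fixed $\alpha$, however large.

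Several questions remain open. We stop at a finite time and do not control the exact interpolant at $t=\infty$. We expect $(2d+1)/(d-1)$ to be the exact exponent, but prove only the upper bound on the error. We do not treat $d\le4$ or scales $\alpha$ below the threshold (3.1), where the passage to sparse solutions should occur.

## A Spherical harmonics and sampling

In the appendices, constants $C$ may depend on $d,N,\delta$, but not on $n$, $K$, $t$ or $\eta$. We take $N\ge10d$, then $\eta$ small, then $n$ large.

**Localized kernels.** Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. Such polynomials satisfy $\|p\|_\infty\le Ck^{m/2}\|p\|$, by the addition theorem. Let $L_k$ be a smooth spectral cutoff, equal to the identity up to degree $k$ and to zero beyond degree $2k$. For every $M$, its kernel satisfies [18, §2.6]
$$|\nabla^jL_k(\theta,\theta')|\le C_Mk^{m+j}(1+k|\theta-\theta'|)^{-M},\qquad j=0,1.$$

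Call a measure *$k$-spread* if every cap of radius $1/k$ has mass at most $Ck^{-m}$. Let $\mu$ be $k$-spread and $\deg p\le Ck$. Writing $p=L_{Ck}p$ and using Cauchy–Schwarz gives
$$\int\sup_{|\theta'-\theta|\le C/k}|p(\theta')|^2\,d\mu(\theta)\le C\|p\|^2. \tag{A.1}$$
This also applies to the components of $\nabla p$, which have degree at most $\deg p+1$.

Let $s$ be a subgradient of $\sigma$ at $\theta\cdot x$. The function $\theta'\mapsto\sigma(\theta'\cdot x)-s\,\theta'\cdot x$ is bounded by $|\theta'-\theta|$ and vanishes for $|\theta'-\theta|\le|\theta\cdot x|$. Since $L_k$ fixes linear functions, the function $r=(1-L_k)S\delta_x$ satisfies
$$|r(\theta)|+|\nabla r(\theta)|\le C(1+k|\theta\cdot x|)^{-2}. \tag{A.2}$$

Legendre polynomials obey $|P_{l,d}(u)|\le C(l\sqrt{1-u^2})^{-(d-2)/2}$ [19, §7.33]. By the Funk–Hecke formula, for $d\ge4$ the eigenvalues of a kernel $F(\theta\cdot x)$ therefore satisfy
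$$|\lambda_l|\le C(1+l)^{-(d-2)/2}\int_{-1}^1|F|. \tag{A.3}$$

**Training points.** Let $K$ be as in Proposition 2, and let $k_*$ be the smallest power of two with $k_*\ge K^{d/2}$. Then $k_*\le2n^{5/8}$. With high probability:

- (P1) $P_n$ is $K$-spread.
- (P2) $P_n\{|\theta\cdot x|\le h\}\le Ch$ for all $\theta$ and all $h\ge n^{-2/3}$, and no equator contains $d$ training points.
- (P3) $\frac12\|p\|^2\le\|p\|_n^2\le2\|p\|^2$ whenever $\deg p\le K$.

The counts in (P1) and (P2) follow from Chernoff's bound and a union bound over a net. General position holds almost surely. Property (P3) is the matrix Chernoff bound [20, Thm. 1], which applies since $\|p\|_\infty^2\le CK^m\|p\|^2$ and $K^m\log n=o(n)$.

Let $P\in\{P_n,\tau\}$. For $k\ge K$ the measure $(K/k)^mP$ is $k$-spread. The dual form of (A.1), and (P2), give respectively
$$\|\Pi_k(gP)\|\le C(k/K)^{m/2}\|g\|_{L^2(P)}\qquad(k\ge K), \tag{A.4}$$
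$$\int(1+k|\theta\cdot x|)^{-2}\,dP(x)\le C/k\qquad(1\le k\le k_*). \tag{A.5}$$

**Initialization.** For $m\ge3$, the $\infty$-Wasserstein distance between $\tau$ and the empirical measure of $H/2$ samples is $O((\log H/H)^{1/m})$ with probability tending to one, and a transport map achieves this bound [21, Thm. 2]. For $H\ge n^d$ the bound is $o(1/n)$. This gives the labelling of Section 2.

## B The population flow

**Lemma B.1.** *If $\|y\|_{H^N}\le\eta$ and $\eta$ is small, the population flow exists for all times and*
$$\|\bar e_t\|_\infty+\|\bar V_t\|_{C^3}\le C\eta\,\omega_t,\qquad \|\bar\rho^\pm_t-\tfrac12\|_{H^{N-2d}}+\|\bar w_t-\iota\|_{C^1}\le C\eta.$$
*Moreover $|\partial_t^l\bar\theta_t|\le C$ for $l\le N/10$.*

*Proof.* We drop the bars.

*Existence.* The field $W(\theta)=\int e(x)\mathbf 1\{\theta\cdot x>0\}x\,d\tau$ is $C\|e\|_\infty$-Lipschitz. Hence (2.2) is a locally Lipschitz differential equation for continuous nonvanishing maps $w$. Its solution is global, since $|W|\le\|e_t\|\le\|y\|$. The densities solve
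$$\partial_t\rho^\pm=\mp A_{\rho^\pm}V,\qquad \partial_te=-SA_\rho V,\qquad V=Se. \tag{B.1}$$
Finite measures lie in $H^{-d/2}$, so $V\in H^{d/2+2}\subset C^2$ and the $\rho^\pm$ are continuous. If $\rho^\pm\in H^s$, then $V\in H^{\min(s+d,N)+2}$, and linear transport gives $\rho^\pm\in H^{\min(s+d,N)}$. Thus $\rho^\pm\in H^N$, locally uniformly in time.

We use two consequences of the Moser product and commutator inequalities [22, Ch. 13]. For integer $s\le N$,
$$\tfrac d{dt}\|\rho^\pm-\tfrac12\|_{H^s}\le C\|V\|_{C^2}\|\rho^\pm-\tfrac12\|_{H^s}+C\|\rho^\pm\|_{C^1}\|V\|_{H^{s+2}}, \tag{B.2}$$
$$\|A_{\rho-1}V\|_{H^{N-1}}\le C\|\rho-1\|_\infty\|V\|_{H^{N+1}}+C\|\rho-1\|_{H^N}\|V\|_{C^1}. \tag{B.3}$$

*Decay.* Work on the maximal interval on which $\|\rho^\pm-\frac12\|_{C^1}\le\sqrt\eta$ and $\|e\|_{H^N}\le2\eta$. There
$$\tfrac12\tfrac d{dt}\|e\|^2=-\langle V,A_\rho V\rangle\le-C^{-1}\|e\|_{H^{-d/2}}^2\le-C^{-1}\eta^{-d/N}\|e\|^{2+d/N},$$
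where the last step is Sobolev interpolation. Integrating and interpolating again,
$$\|V_t\|_{H^{s+d/2+1}}\le C\|e_t\|_{H^s}\le C\eta(1+t)^{-(N-s)/d},\qquad0\le s\le N.$$
Now (B.2) gives $\|\rho^\pm-\frac12\|_{H^{N-2d}}\le C\eta$ and $\|\rho^\pm-\frac12\|_{H^N}\le C\eta(1+t)$. By (B.3) and Young's inequality,
$$\tfrac12\tfrac d{dt}\|e\|_{H^N}^2\le-\|V\|_{H^{N+1}}^2+\|V\|_{H^{N+1}}\|A_{\rho-1}V\|_{H^{N-1}}\le C\eta^4(1+t)^2\omega_t^2.$$
So $\|e\|_{H^N}^2\le\eta^2+C\eta^4$. Both assumed bounds are strictly improved, and the interval is $[0,\infty)$.

The first claim is the case $s=d$. The bound on $w_t$ follows by differentiating (2.2) in $\iota$ and applying Grönwall's lemma. By induction in (B.1), $\partial_t^jV$ and $\partial_t^j\rho^\pm$ are bounded in $H^{N-2d-2j}$ for $j\le N/10$. The last claim follows from $\dot\theta=-\varsigma\nabla V(\theta)$. ∎

## C Proof of Proposition 1

Let $\mathcal G$ be the event (3.1). In this appendix, constants in probability bounds may also depend on $\alpha$ and on the spectrum $(c_k)$. We first show that the velocity of a neuron is unlikely to be small.

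**Lemma C.1.** *For $t\ge0$, $\theta\in\mathbb S$, a unit vector $v\perp\theta$ and $\lambda>0$,*
$$\mathbb P\big(\mathcal G,\ |\partial_v\bar V_t(\theta)|\le\lambda\big)\le C\lambda(1+t)^{(\nu+d)/m}.$$

*Proof.* We perturb the target along a direction to which the network responds weakly up to time $t$. For $\Lambda\ge2$, let $p$ be the normalization in $L^2$ of
$$\sum_{k\le\Lambda,\ k\text{ even}}\ \sum_\ell\partial_vY_{k,\ell}(\theta)\,Y_{k,\ell}.$$
The addition theorem gives $\partial_vp(\theta)\asymp\Lambda^{m/2+1}$.

Decompose $y=y^\perp+XS^{-1}p$, with $X$ a Gaussian variable independent of $y^\perp$. The density of $X$ is bounded by the Cameron–Martin norm of $S^{-1}p$, which is at most $C\Lambda^{\nu+d/2+m/2+1}$.

Fix $y^\perp$, and take two targets $y$ and $y'=y+rS^{-1}p$ in $\mathcal G$. We drop the bars and use primes for the second flow. Put
$$\phi=S(\gamma-\gamma'),\qquad U=S\phi,\qquad D=\sum_\pm\|\rho^\pm-\rho'^\pm\|.$$
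Then $V-V'=U+rp$. By (B.1) and Lemma B.1,
$$\tfrac12\tfrac d{ds}\|\phi\|^2=-\langle U,A_\rho(U+rp)\rangle-\langle U,A_{\rho-\rho'}V'\rangle\le Cr^2\Lambda^2+C\eta\omega_s\|\phi\|D.$$
The $L^2$ estimate for the transport equations gives
$$\dot D\le C\omega_sD+C\|V-V'\|_{H^2}\le C\omega_sD+C(\|\phi\|+|r|\Lambda^2).$$
Let $F=\sup_{s\le t}\|\phi_s\|$. Then $D_s\le Cs(F+|r|\Lambda^2)$. Since $s\omega_s$ is integrable,
$$F^2\le Ctr^2\Lambda^2+C\eta F(F+|r|\Lambda^2).$$
These constants do not depend on $\alpha$, so for small $\eta$ we obtain $F\le C|r|(\sqrt t\,\Lambda+\Lambda^2)$.

As $|\nabla U|\le\|\phi\|$, it follows that
$$|\partial_v(V_t-V'_t)(\theta)|\ge|r|\big(C^{-1}\Lambda^{m/2+1}-C\sqrt t\,\Lambda-C\Lambda^2\big).$$
Choose $\Lambda$ to be a large constant times $(1+t)^{1/m}$, so that the first term dominates. The values of $X$ realizing the event then form a set of diameter at most $C\lambda\Lambda^{-m/2-1}$. Multiplying by the density bound proves the lemma. ∎

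Fix an integer $l>1/\delta$, take $N\ge10(l+1)$, and let $h\le1/2$. Write $\mathbb E'$ for integration over $z$, $x$ and the target, restricted to $\mathcal G$. Put $g(t)=\bar\theta_t(z)\cdot x$, so that $g'=-\varsigma\nabla\bar V_t(\bar\theta_t)\cdot x$ and $|g'|\le1$.

On $\mathcal G$, the law of $\bar\theta_t(z)$ has density at most $C$. If $|\theta\cdot x|\le1/2$, the tangential part of $x$ has length at least $1/2$. Hence, for $t\in[j,j+1]$, Lemma C.1 gives
$$\mathbb E'\,\mathbf 1\{|g(t)|\le h,\ |g'(t)|\le\lambda\}\le Ch\lambda J_j,\qquad J_j=(1+j)^{(\nu+d)/m}. \tag{C.1}$$

For $\lambda=h,2h,4h,\dots\le1$, let $I_\lambda$ be the time spent during $[j,j+1]$ in $\{|g|\le h,\ \lambda<|g'|\le2\lambda\}$. Let $I_0$ be the time spent in $\{|g|\le h,\ |g'|\le h\}$.

Since $|g^{(l+1)}|\le C$, we can cut $[j,j+1]$ into $C\lambda^{-1/l}$ pieces, on each of which $g'$ is within $\lambda/4$ of a polynomial of degree less than $l$. In each piece, the set where that polynomial exceeds $3\lambda/4$ in absolute value consists of at most $2l$ intervals. These intervals cover $\{|g'|>\lambda\}$. On each of them $|g'|\ge\lambda/2$, so $g$ spends time at most $4h/\lambda$ in $[-h,h]$. Thus $I_\lambda\le Ch^{1-1/l}/\lambda$.

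Combining this with (C.1),
$$\mathbb E'I_\lambda^2\le Ch^{2-1/l}J_j,\qquad \mathbb E'I_0^2\le\mathbb E'I_0\le Ch^2J_j.$$
Minkowski's inequality over $\lambda$ and $j$ yields
$$\mathbb E[\Gamma(h);\mathcal G]^{1/2}\le Ch^{1-1/(2l)}\log(1/h)\sum_{j\ge0}(1+j)^{1-\frac Nd+\frac{\nu+d}{2m}}.$$
The series converges for large $N$, because $\nu\le N+1$ and $d<2m$. Markov's inequality and the Borel–Cantelli lemma give $\Gamma(h)\le h^{2-\delta}$ for all small dyadic $h$, almost surely on $\mathcal G$. Since $\Gamma$ is monotone, Proposition 1 follows. ∎

## D The early phase of training

We now fix the setting of Proposition 2. Given $z$, let $z'$ have the same sign, with $\iota'$ uniform in the cap of radius $1/K$ around $\iota$. For $\xi:Z\to\mathbb R^d$ define the Hilbert norm
$$\|\xi\|_*^2=\|\xi\|_{L^2(Z)}^2+K^2\,\mathbb E_{z,z'}|\xi(z)-\xi(z')|^2.$$
It satisfies $\|\xi\|_*\le CK\|\xi\|_{L^2(Z)}$. Put $D_0=n^{-\delta}K^{-m/2}$.

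**Lemma D.1.** *With high probability, $\int_0^{T_0}\|e_t\|_\infty dt\le C\eta$ and $\|w_{T_0}-\bar w_{T_0}\|_*\le D_0$.*

*Proof. Sampling noise.* Define
$$Q_t(\theta)=\int\bar e_t(x)\mathbf 1\{\theta\cdot x>0\}\,x\,d(P_n-\tau)(x).$$
Let $O_t$ be the supremum of $|Q_t(\theta)-Q_t(\theta')|$ over $|\theta-\theta'|\le K^{-2}$.

For a VC-type class bounded by one, with variances at most $v^2\in[\log n/n,1]$, the expected supremum of $|P_n-\tau|$ is at most $Cv\sqrt{\log(2/v)/n}$ [23, Prop. 2.1]. Apply this to half-spaces and their differences, multiplied by a fixed bounded function. It gives
$$\mathbb E\big(\|Q_t\|_\infty+KO_t\big)\le C\omega_t\sqrt{\log n/n}.$$

The noise accumulated along a population trajectory is
$$R_t(z)=\varsigma\int_0^t|\bar w_s|Q_s(\bar\theta_s)\,ds=\int\Phi_t(x,z)\,d(P_n-\tau)(x),$$
where $\Phi_t(x,z)=\varsigma x\int_0^t|\bar w_s|\bar e_s(x)\mathbf 1\{\bar\theta_s\cdot x>0\}ds$. Neighbouring labels stay within distance $2/K$, so
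$$|\Phi_t(x,z)-\Phi_t(x,z')|\le\frac CK+C\int_0^\infty\omega_s\mathbf 1\{|\bar\theta_s(z)\cdot x|\le2/K\}\,ds.$$
Independence of the training points gives $\mathbb E\|R_t\|_*^2\le C(1+K^2\Gamma(2/K))/n$.

Put $\ell_n=n^{-1/2}\log n$. By Markov's inequality and (3.2), with high probability
$$\int_0^{T_0}(\|Q_t\|_\infty+KO_t)\,dt\le\ell_n,\qquad \|R_{T_0}\|_*+\int_0^{T_0}\omega_t\|R_t\|_*\,dt\le n^{-\delta}D_0. \tag{D.1}$$

*Size of the deviation.* Put $\xi=w-\bar w$, $g=e-\bar e$ and $W^g=\frac1n\sum_ig(x_i)s_ix_i$. We work as long as $\|\xi\|_\infty\le n^{-1/3}$. Then $\|g\|_\infty\le C\|\xi\|_{L^2}$, and
$$\dot\xi=-\varsigma\big(|w|\bar W(\theta)-|\bar w|\bar W(\bar\theta)\big)-\varsigma|w|Q_t(\theta)-\varsigma|w|W^g+O(\omega_t/n). \tag{D.2}$$
The last term accounts for the fewer than $d$ points on the neuron's equator. The first term is $O(\omega_t|\xi|)$.

Let $\Xi=(a-\bar a,\xi)$, so that $|\Xi|\asymp|\xi|$. Since $\dot a=-w\cdot W$, the derivative $\dot\Xi$ splits in the same way. Its $W^g$ part is $-\frac1n\sum_ig(x_i)\psi_i$, where $\psi_i=(\sigma(w\cdot x_i),as_ix_i)$. We have
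$$a\sigma(w\cdot x_i)-\bar a\sigma(\bar w\cdot x_i)-\psi_i\cdot\Xi=O\big(|\xi|^2+|\xi|\mathbf 1\{|\bar w\cdot x_i|\le|\xi|\}\big).$$
As $\bar\theta$ has bounded density, $\int\psi_i\cdot\Xi\,dz=g(x_i)+O(\|\xi\|_\infty^2)$. The $W^g$ part thus contributes at most $-\|g\|_n^2+C\|g\|_\infty\|\xi\|_\infty^2$ to $\frac12\frac d{dt}\|\Xi\|_{L^2}^2$. Therefore
$$\tfrac d{dt}\|\Xi\|_{L^2}\le C\big(\omega_t\|\Xi\|_{L^2}+\|Q_t\|_\infty+\omega_t/n+n^{-2/3}\big).$$

Grönwall's lemma gives $\|\xi\|_{L^2}+\|g\|_\infty\le C\ell_n$ up to time $T_0$. Then (D.2) gives $\|\xi\|_\infty\le CT_0\ell_n$. This is $o(n^{-1/3})$, so the bounds hold on all of $[0,T_0]$, and the first claim follows. By (3.2), $T_0\ell_n=o(D_0)$. Since $m\ge4$, we also get $\|\xi\|_\infty=o(K^{-2})$.

*Roughness of the deviation.* We bound the terms of $\frac d{dt}(\xi+R)$ in $\|\cdot\|_*$.

- The first term of (D.2) is $B_t(z)\xi+O(\omega_t|\xi|^2)$, for a matrix field with $\|B_t\|_{C^1}\le C\omega_t$. Its norm is at most $C\omega_t\|\xi\|_*$, since $K\|\xi\|_\infty\le1$.
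- The second term plus $\dot R$ is bounded pointwise by $C(O_t+\|\xi\|_\infty\|Q_t\|_\infty)$. Its norm is at most $C(KO_t+\|Q_t\|_\infty)$.
- Neighbouring labels satisfy $|w(z)-w(z')|\le C/K$. By (P2), $|W^g(z)-W^g(z')|\le C\|g\|_\infty/K$. So the third term has norm at most $C\ell_n$.

The last term of (D.2) and the initial value contribute $CK/n$ in total. Grönwall's lemma and (D.1) give $\|\xi_{T_0}\|_*\le C(T_0\ell_n+n^{-\delta}D_0)=o(D_0)$. ∎

## E The features do not become sparse

The force field is discontinuous, so neurons can merge. We show that at each scale only a small mass of them does. In this appendix $j$ and $k$ are powers of two.

Call $w:Z\to\mathbb R^d$ *regular* if $\zeta=w-\iota$ satisfies $|\zeta|\le\frac1{10}$, and there are sets $Z=G_K\supset G_{2K}\supset\dots\supset G_{k_*}$ with $|Z\setminus G_k|\le kK^{-d}$ such that
$$|\zeta(z)-\zeta(z')|\le\tfrac1{10}\big(|\iota-\iota'|+1/k\big) \tag{E.1}$$
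for all $z\in G_k$ and all $z'$ of the same sign.

Condition (E.1), with $|\zeta|\le\frac1{10}$, implies that the image of $dz|_{G_k}$ under $\theta$ is $k$-spread. Indeed, suppose $|\theta(z)-\theta(z')|\le2/k$. The component of $\iota-\iota'$ orthogonal to $\theta(z)$ is at most $\frac1{10}|\iota-\iota'|+5/k$. Its component along $\theta(z)$ is at most $\frac3{10}|\iota-\iota'|$, because $\iota-\iota'\perp\iota+\iota'$. Hence $|\iota-\iota'|\le9/k$.

**Lemma E.1.** *Assume the conclusions of Lemma D.1. If $t\ge T_0$ and*
$$\mathcal R:=\int_{T_0}^t\|e_s\|_n\,ds\le K^{-1/2}(\log n)^{-2},$$
*then $w_t$ is regular.*

*Proof.* Since $|W|\le\|e\|_n$, we have $|w_s-\iota|\le C\eta$ for $s\le t$.

For $j\ge2$, let $F_j$ be the polynomial of degree $2j$ defined by
$$F_j(\sin\vartheta)=\frac{\sin^2((j+1)\vartheta)}{j\sin^2\vartheta}.$$
It satisfies $C^{-1}j\,\mathbf 1\{|u|\le1/j\}\le F_j(u)\le Cj(1+j|u|)^{-2}$. Set
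$$M_{j,s}(\theta)=\frac1n\sum_i|e_s(x_i)|F_j(\theta\cdot x_i).$$
If $|\theta(z)-\theta(z')|\le1/j$, then $s_i(z)=s_i(z')$ unless $|\theta(z)\cdot x_i|\le1/j$. So $|W(z)-W(z')|\le CM_{j,s}(\theta(z))/j$. Use the largest admissible $j\le k$, or the bound $|W|\le\|e\|_n$ if there is none. For labels of the same sign this gives
$$|\dot w(z)-\dot w(z')|\le C\Big(\|e_s\|_n+\max_{j\le k}M_{j,s}(\theta(z))\Big)\big(|w(z)-w(z')|+1/k\big). \tag{E.2}$$

For $s\le T_0$, (A.5) gives $M_{j,s}\le C\|e_s\|_\infty$. For $s>T_0$ and $j\le K$, Cauchy–Schwarz and (A.5) give $M_{j,s}\le CK^{1/2}\|e_s\|_n$.

For $j>K$, write $M_{j,s}=\Pi_KM_{j,s}+M'_{j,s}$. There are $O(l^{d-2})$ harmonics of degree $l$. Thus (A.3) and (A.4), summed over dyadic blocks for the second bound, give
$$\|\Pi_KM_{j,s}\|_\infty\le CK^{1/2}\|e_s\|_n,\qquad \|M'_{j,s}\|^2\le CjK^{-m}\|e_s\|_n^2. \tag{E.3}$$

Define
$$G_k=\Big\{z:\ \int_{T_0}^t|M'_{j,s}(\theta_s(z))|\,ds\le(\log n)^{-3/2}\ \text{ for all }K<j\le k\Big\}.$$
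For $z\in G_k$, the coefficient in (E.2) has integral at most $C\eta+o(1)$ over $[0,t]$. Grönwall's lemma and $1/n=o(1/k_*)$ give (E.1) at every time $s\le t$.

So the image of $dz|_{G_k}$ is $k$-spread at all these times, and (A.1) applies to $M'_{2k,s}$. The inequalities of Chebyshev and Minkowski, with (E.3), yield
$$|G_k\setminus G_{2k}|\le C(\log n)^3\,kK^{-m}\mathcal R^2\le CkK^{-d}/\log n.$$
Summing over scales proves the lemma. ∎

From now on, bars denote the population flow frozen at time $T_0$.

**Lemma E.2.** *Let $w$ be regular and let $P\in\{P_n,\tau\}$.*

*(i) If $\|g\|_{L^2(P)}\le1$ and $U=(1-\Pi_K)S(gP)$, then, for any choice of subgradients,*
$$\|U\|\le CK^{-d/2-1},\qquad \Big(\int[U,U](\theta(z))\,dz\Big)^{1/2}\le CK^{-d/2}\log n.$$

*(ii) If also $D:=\|w-\bar w\|_*\le K^{-m/2}/\log n$, then for $\deg p\le2K$,*
$$\Big|\int p\,d(\rho^\pm-\bar\rho^\pm)\Big|\le CD\|p\|,\qquad \|(1-\Pi_K)S(\gamma-\bar\gamma)\|_{L^2(P)}\le CDK^{-d/2-1}\log n.$$

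*Proof.* (i) By (A.4), the part of $S(gP)$ with degrees in $(k,4k]$, for $k\ge K$, has $L^2$ norm at most $CK^{-m/2}k^{-3/2}$. Summing gives the first bound. Each such part has $H^1$ norm at most $CK^{-d/2}$.

Put $r_k=(1-L_k)S(gP)$ and decompose
$$U=(L_K-\Pi_K)S(gP)+\sum_{K\le k<k_*}(r_k-r_{2k})+r_{k_*}.$$
It suffices to show that each of these $O(\log n)$ terms $\phi$ has $\int[\phi,\phi]\,dz\le CK^{-d}$. By (A.2), (A.5) and Cauchy–Schwarz,
$$[r_k,r_k](\theta)\le\frac Ck\int g(x)^2(1+k|\theta\cdot x|)^{-2}dP(x)\le\frac Ck. \tag{E.4}$$

For the first term, use (A.1) on $G_K=Z$. For $r_k-r_{2k}$, use (A.1) on $G_k$ and (E.4) on its complement, which has measure at most $kK^{-d}$. The last term is treated in the same way off $G_{k_*}$. A $k_*$-spread measure satisfies (A.5) with $k=k_*$. So the first inequality in (E.4) bounds the integral over $G_{k_*}$ by $Ck_*^{-2}\le CK^{-d}$.

(ii) Let $\xi=w-\bar w$. On each copy of the sphere, let $\xi^\flat$ be its convolution with a smooth probability kernel of radius $1/(2K)$. The definition of $\|\cdot\|_*$ and Cauchy–Schwarz give
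$$\|\xi^\flat\|_{H^1}+K\|\xi-\xi^\flat\|_{L^2}\le CD,\qquad\|\xi^\flat\|_{C^1}\le CK^{m/2}D=o(1).$$
Thus $w^\flat=\bar w+\xi^\flat$ is close to $\iota$ in $C^1$, and its direction $\theta^\flat$ is a diffeomorphism on each copy.

By change of variables, $\rho^{\flat\pm}(\theta^\flat(z))$ is a smooth function of $(w^\flat(z),\nabla w^\flat(z))$. The same function of $(\bar w(z),\nabla\bar w(z))$ equals $\bar\rho^\pm(\bar\theta(z))$. Since $\bar\rho^\pm$ is Lipschitz,
$$\|\rho^{\flat\pm}-\bar\rho^\pm\|\le C\|\xi^\flat\|_{H^1}\le CD.$$

Each map $w^s=(1-s)w^\flat+sw$, $0\le s\le1$, is regular with the same sets $G_k$. Let $\phi$ be $p$ or $U$. Differentiating $|w^s|^2\phi(\theta^s)$ in $s$ gives
$$\Big|\int\phi\,d(\rho^\pm-\bar\rho^\pm)\Big|\le CD\|\phi\|+\frac{CD}K\sup_s\Big(\int[\phi,\phi](\theta^s(z))\,dz\Big)^{1/2}.$$
For $\phi=p$, apply (A.1). For $\phi=U$, apply (i) and take the supremum over $g$ in the identity
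$$\int g\,(1-\Pi_K)S(\gamma-\bar\gamma)\,dP=\int U\,d(\gamma-\bar\gamma).\qquad∎$$

## F The late phase: proof of Proposition 2

Let $\Pi$ be the orthogonal projection onto $\mathcal E_K$, the polynomials of degree at most $K$ in $\mathcal E$. On $\mathcal E_K$ define symmetric positive operators $A$ and $B$ by
$$A=\Pi A_{\bar\rho}\Pi,\qquad\langle Bu,u\rangle=\|Su\|_n^2.$$
Put $\mathcal L=AB$ and $b=\frac12+\frac1d$.

**Lemma F.1.** *For $u\in\mathcal E_K$ and $s\ge0$,*
$$\|Se^{-s\mathcal L}u\|_n\le C(1+s)^{-b}\|u\|,\qquad\|S\mathcal Le^{-s\mathcal L}u\|_n\le C(1+s)^{-1}\|Su\|_n.$$

*Proof.* Let $\mathcal M=A^{1/2}BA^{1/2}$, so that $\mathcal L=A^{1/2}\mathcal MA^{-1/2}$. Put $|u|_r=\|\mathcal M^rA^{-1/2}u\|$.

By (P3), $\langle Bu,u\rangle\asymp\|u\|_{H^{-d/2-1}}^2$. Since $\bar\rho$ is close to $1$ in $C^d$, we have $\langle Au,u\rangle\asymp\|u\|_{H^1}^2$ and $\|Au\|_{H^{d/2-1}}\asymp\|u\|_{H^{d/2+1}}$. Hence $\|\mathcal M\|\le C$, and
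$$|u|_{1/2}=\|Su\|_n,\qquad|u|_0\asymp\|u\|_{H^{-1}},\qquad|u|_{-1/2}=\|B^{-1/2}A^{-1}u\|\asymp\|u\|_{H^{d/2-1}}.$$
Interpolating the last two equivalences with parameter $2/d$ gives $|u|_{-1/d}\asymp\|u\|$, uniformly in $K$. The claims follow from $\|\mathcal M^re^{-s\mathcal M}\|\le C(1+s)^{-r}$, with $r=b$ and $r=1$. ∎

Take $N$ so large that $\|\bar e\|_\infty\le C\omega_{T_0}\le n^{-3}$. Shift the origin of time to $T_0$. Consider any $t\le T_1$ for which
$$D:=\sup_{s\le t}\|w_s-\bar w\|_*\le\frac{K^{-m/2}}{\log^2n},\qquad\mathcal R:=\int_0^t\|e_s\|_n\,ds\le\frac{K^{-1/2}}{\log^2n}. \tag{F.1}$$
By Lemma D.1 these inequalities are strict at $t=0$. Under (F.1), Lemmas E.1 and E.2 apply throughout $[0,t]$.

Define
$$Y=\sup_{s\le t}(1+s)^b\|e_s\|_n.$$
We will prove $Y\le CD_0$. Since $1-b\ge3/10$,
$$\mathcal R\le CT_1^{1-b}Y\le Cn^{-\delta/4}K^{d/2-1}Y. \tag{F.2}$$
Split $V=V^{\rm lo}+V^{\rm hi}$, with $V^{\rm lo}=\Pi V$.

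**Step 1: the smooth part of the force.** We claim that
$$\int_0^t\|V^{\rm lo}_s\|_{H^2}\,ds\le CY\log n. \tag{F.3}$$

The polynomial $[V^{\rm lo},V^{\rm lo}]$ has degree at most $2K$ and $L^2$ norm at most $CK^{m/2}\|V^{\rm lo}\|_{H^1}^2$. By Lemma E.2(ii) and (F.1), its integral against $\rho$ is at least $\frac12\|V^{\rm lo}\|_{H^1}^2$. Then (2.3) and Lemma E.2(i) give
$$\|V^{\rm lo}\|_{H^1}\le C\Big(-\frac d{ds}\|e\|_n^2\Big)^{1/2}+CK^{-d/2}\log n\,\|e\|_n.$$
Also, $\|V^{\rm lo}\|_{H^{d/2+1}}\le C\|e\|_n$ by (A.4).

Let $I=[r-1,2r-1]\cap[0,t]$, where $r\le t+1$ is a power of two. Then $K^{-d/2}\log n\le r^{-1/2}$. By Cauchy–Schwarz,
$$\int_I\|V^{\rm lo}\|_{H^1}\le Cr^{-1/d}Y,\qquad\int_I\|V^{\rm lo}\|_{H^{d/2+1}}\le Cr^{1-b}Y.$$
Splitting frequencies at $r^{1/d}$ shows that $\|v\|_{H^2}\le r^{1/d}\|v\|_{H^1}+r^{b-1}\|v\|_{H^{d/2+1}}$. So each of the $O(\log n)$ intervals contributes at most $CY$, which proves (F.3).

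**Step 2: the displacement.** Split $W=W^{\rm lo}+W^{\rm hi}$ in (2.2) accordingly. Since $G_K=Z$, neighbouring labels stay within distance $C/K$. Applying (A.1) to $W^{\rm lo}$ and its gradient gives
$$\big\||w|W^{\rm lo}(\theta)\big\|_*\le C\|V^{\rm lo}\|_{H^2}.$$
Lemma E.2(i) gives
$$\big\||w|W^{\rm hi}\big\|_*\le CK^{1-d/2}\log n\,\|e\|_n.$$
Integrating in time with (F.2) and (F.3),
$$D\le D_0+CY\log n. \tag{F.4}$$

**Step 3: the residual.** Put $u=\Pi(\gamma-\bar\gamma)$ and
$$e^{\rm hi}=e-Su=(1-\Pi_K)S(\gamma-\bar\gamma)+\bar e.$$
By Lemma E.2(ii),
$$\|u_0\|\le CD_0,\qquad\|e^{\rm hi}\|_n+\|e^{\rm hi}\|\le CDK^{-d/2-1}\log n+2n^{-3}. \tag{F.5}$$

Define $\tilde u\in\mathcal E_K$ by letting $S\tilde u$ be the $L^2(P_n)$-orthogonal projection of $e^{\rm hi}$ onto $\mathcal E_K$. Then $\|S\tilde u\|_n\le\|e^{\rm hi}\|_n$ and $V^{\rm lo}=B(u+\tilde u)$. By (2.3),
$$\dot u=-\mathcal L(u+\tilde u)+E,$$
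where, for $p\in\mathcal E_K$,
$$\langle E,p\rangle=-\int[p,V^{\rm lo}]\,d(\rho-\bar\rho)-\int|w|^2[p,V^{\rm hi}]\,dz.$$

We have $\|p\|_{H^1}\le CK\|p\|$. Since $m>2$, the addition theorem gives $\|V^{\rm lo}\|_{C^1}\le CK^{m/2-1}\|V^{\rm lo}\|_{H^2}$. Lemma E.2 and (A.1) therefore yield
$$\|E\|\le CK^{m/2}D\,\|V^{\rm lo}\|_{H^2}+CK^{1-d/2}\log n\,\|e\|_n.$$
By (F.1)–(F.3), $\int_0^t\|E\|\le CY/\log n$.

Duhamel's formula and Lemma F.1 give, for $s\le t$,
$$\|e_s\|_n\le\frac{CD_0}{(1+s)^b}+C\int_0^s\frac{\|E_{s'}\|\,ds'}{(1+s-s')^b}+C\log n\,\sup_{[0,t]}\|e^{\rm hi}\|_n.$$
The training loss is nonincreasing, so $\|e_s\|_n$ is at most its average over $[0,s]$. Averaging the last display, and using $b<1$,
$$Y\le CD_0+C\int_0^t\|E\|+CT_1^b\log n\,\sup_{[0,t]}\|e^{\rm hi}\|_n.$$
Now $T_1^b=K^{d/2+1}n^{-\delta b}\le n$ and $D_0\ge n^{-1/2}$. By (F.4) and (F.5), the right side is at most $CD_0+o(1)Y$. Hence $Y\le CD_0$.

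**Step 4: the test error.** It follows that $D\le CD_0\log n$ and $\mathcal R\le Cn^{-\delta}K^{-1/2}$. Both bounds strictly improve (F.1). By continuity, (F.1) holds up to $t=T_1$.

At that time, (P3) and (F.5) give
$$\|e\|\le\|Su\|+\|e^{\rm hi}\|\le C\big(\|e\|_n+\|e^{\rm hi}\|_n\big)+\|e^{\rm hi}\|\le CT_1^{-b}D_0.$$
Finally, $T_1^{-b}D_0=n^{-\delta(1-b)}K^{-(2d+1)/2}$. Since $\epsilon=\alpha^2\|e\|^2$, this proves Proposition 2. ∎

## G Proof of Theorem 2

Here constants may depend on $f^*$. Let $\rho$ be close to $1$ in $C^d$. Then $\mathcal K_\rho\asymp\mathcal K_1$ as quadratic forms. So the reproducing kernel Hilbert space $\mathcal H$ of $\mathcal K_\rho$ is $\mathcal E\cap H^{d/2}$, with a uniformly equivalent norm.

The compression of $A_\rho$ to $\mathcal E$ is a small perturbation of the isomorphism $A_1:\mathcal E\cap H^{d/2+1}\to\mathcal E\cap H^{d/2-1}$. Hence $f^*=\mathcal K_\rho g$, with $g$ close in $L^2$ to $\mathcal K_1^{-1}f^*$. As $f^*$ is not linear, there is an even spherical harmonic $Y_0$ with $\langle Y_0,g\rangle\ge1$ for all such $\rho$.

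Let $\chi$ be the indicator of the complement of the caps of radius $h$ around the points $\pm x_i$, convolved with a smooth zonal probability kernel of radius $h$. Then $\chi$ is even, vanishes at every $x_i$, and equals $1$ outside a set of measure $Cnh^m$. Take $h$ to be a small constant times $n^{-1/m}$, and put $\phi=\chi Y_0$. Then
$$\phi(x_i)=0,\qquad\langle\phi,g\rangle\ge\tfrac12,\qquad\|\phi\|_{\mathcal H}^2\le C\|\phi\|\,\|\phi\|_{H^d}\le Ch^{-d}.$$

Let $\widehat T\psi=\frac1n\sum_i\psi(x_i)\mathcal K_\rho(x_i,\cdot)$. This is a positive semidefinite operator on $\mathcal H$, and $\widehat T\phi=0$. Every kernel predictor satisfies $f^*-f=r(\widehat T)f^*$, for a function $r\ge0$ with $r(0)=1$. So $r(\widehat T)$ dominates the orthogonal projection onto $\phi$, and
$$\|g\|\,\|f^*-f\|\ge\langle f^*-f,g\rangle=\langle r(\widehat T)f^*,f^*\rangle_{\mathcal H}\ge\frac{\langle\phi,f^*\rangle_{\mathcal H}^2}{\|\phi\|_{\mathcal H}^2}=\frac{\langle\phi,g\rangle^2}{\|\phi\|_{\mathcal H}^2}\ge C^{-1}n^{-d/m}.$$
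Squaring proves the theorem. ∎
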